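\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cardA}{\vert\mathcal{A}\vert}
\newcommand{\cardE}{\vert\mathcal{E}\vert}
\newcommand{\BR}{\mathrm{BayesRegret}}

\title{A Short Regret Analysis of Batched Thompson Sampling\\
for Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fleet of vehicles that learns energy efficient routes receives its feedback
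in batches. For this problem, {\AA}kerblom, Chen and Haghir Chehreghani bounded
the Bayesian regret of Thompson Sampling by
$\tilde{\mathcal{O}}(\cardA K+\cardA\sqrt{T})$, where $\cardA$ is the number of
base arms, $K$ the batch size and $T$ the horizon. We give a short proof of
their theorem that needs no confidence bounds, no tail estimates and no separate
treatment of the delay. It consists of a quadratic recursion, which is the same
for every batch size, and the Cauchy--Schwarz inequality. The resulting bound is
at most $\sqrt{2}\,\cardA K+4\cardA\sqrt{T}$, with no logarithmic factor. The
same argument covers rectified Gaussian rewards and multiple agents. Finally, we
show that both terms are optimal up to a constant in the worst case.
\end{abstract}

\section{Introduction}

The energy that an electric vehicle spends on a road segment is uncertain, and
it is measured by driving there. Choosing routes is therefore a
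\emph{combinatorial semi-bandit} problem: an agent repeatedly selects a feasible
set of base arms (the edges of a path) and observes a noisy reward for each of
them. Thompson Sampling (TS) \cite{thompson} selects the set that is best for a
random draw from the posterior distribution. When $K$ vehicles drive at the same
time, $K$ such decisions are made before any of their rewards is known.

{\AA}kerblom, Chen and Haghir Chehreghani \cite{ach} develop this approach to
navigation. Their main theorem (Theorem~3 in \cite{ach}) states that batched TS
with Gaussian priors and rewards has Bayesian regret
$\tilde{\mathcal{O}}(\cardA K+\cardA\sqrt{T})$. The explicit bound in their
proof, for $T\geq\cardA$, is
\begin{equation}\label{eq:old}
  \BR(T)\leq 4+4\sqrt{8\log T}\,\bigl(\cardA K+\cardA\sqrt{T}\bigr).
\end{equation}

In this work, we prove the theorem by asking how often the base arms of the
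\emph{optimal} set have been played. If a base arm is in that set with posterior
probability $p$, then TS also plays it with probability $p$, independently. This
holds however old the posterior is, and it is enough to bound the regret of each
time step separately.

\subsection{Related Work}

The proof in \cite{ach} follows the confidence bound framework of \cite{rvr14},
which is also applied to combinatorial semi-bandits without batching in
\cite{wen,sandberg}. It has five lemmas (Lemmas~4--8 in \cite{ach}). One
decomposes the regret using upper and lower confidence bounds. Three control the
failure of those bounds, through a concentration inequality, a union bound and
the mean of a truncated Gaussian. The last one sums the confidence widths along
the played arms, after comparing delayed with undelayed play counts.

Later analyses of Gaussian process bandits refine these steps. In
\cite{takeno24}, the confidence parameter is replaced by a standardized
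posterior sample, whose second moment is bounded with a Gaussian tail estimate.
The authors of \cite{sugiura} use this technique for parallel evaluations, with
a multiplicative cost in the batch size for the cumulative regret. In
\cite{takeno26}, a counting lemma for delayed posterior variances makes the cost
additive in a frequentist setting. These arguments retain two tasks: controlling
a Gaussian deviation at a selected action, and summing widths along the sequence
of played actions.

The closest work in spirit is that of Qin and Russo \cite{qin}, from whom we
take the idea of bounding the regret of a single time step by the remaining
uncertainty about the optimal arm. They study a contextual model with delayed
rewards and one arm per time step. They analyze the posterior with inverse
propensity weights, and their bounds contain logarithmic factors. Related
per-batch bounds for a variant of TS appear in \cite{zhang}.

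Combining probability matching with the Cauchy--Schwarz inequality is familiar
from the information-theoretic analysis of TS \cite{rvr16}. We solve our
recursion by passing to reciprocals, as in the textbook analysis of gradient
descent \cite{nesterov}. We have not seen the recursion itself, for the play
counts of TS, in earlier work.

\subsection{Our Contributions}

Our main contribution is a proof of the theorem in which neither of the two
tasks above arises. Lemma~\ref{lem:count} bounds the expected reciprocal play
count of an optimal base arm, by an argument in which the batches do not appear.
Lemma~\ref{lem:step} turns this into a bound on the regret of one time step,
using only the posterior variance. What remains is the deterministic sum
$\sum_j j^{-1/2}$. Apart from the Gaussian posterior formula that defines the
algorithm, no result from the literature is used.

The proof also gives more than Eq.~\ref{eq:old}. It removes the factor
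$\sqrt{\log T}$ and the condition $T\geq\cardA$, and it applies unchanged to
Lipschitz reward functions, including the rectified Gaussian model of
\cite{ach}. Finally, the lower bounds discussed in \cite{ach} leave open whether
the term $\cardA K$ is necessary. An elementary example shows that both terms of
the bound are.

\section{Combinatorial Semi-Bandit Model}\label{sec:model}

We use the model of Section~4.2 in \cite{ach}. Let $\mathcal{A}$ be a finite set
of \emph{base arms}, and let $\mathcal{I}$ be a non-empty family of subsets of
$\mathcal{A}$, called \emph{super-arms}. In the navigation problem,
$\mathcal{A}$ is the edge set $\mathcal{E}$ of a road network, and $\mathcal{I}$
consists of the paths between two given vertices.

The unknown means $\theta_i^*\sim\mathcal{N}(\mu_{i,0},\varsigma_{i,0}^2)$ are
independent over $i\in\mathcal{A}$. Playing a super-arm $\bm{a}$ produces, for
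each $i\in\bm{a}$, the reward $\theta_i^*$ plus independent
$\mathcal{N}(0,\sigma_i^2)$ noise, with $\sigma_i^2$ known. By conjugacy, the
means remain independent and Gaussian under the posterior. After $N\geq1$
rewards of base arm $i$ have been observed, its posterior variance is
\begin{equation}\label{eq:variance}
  \left(\frac{1}{\varsigma_{i,0}^2}+\frac{N}{\sigma_i^2}\right)^{-1}
  \leq\frac{\sigma_i^2}{N}.
\end{equation}

For a mean vector $\bm{\theta}$, let
$f_{\bm{\theta}}(\bm{a}):=\sum_{i\in\bm{a}}\theta_i$, and let
$\bm{a}^*:=\arg\max_{\bm{a}\in\mathcal{I}}f_{\bm{\theta}^*}(\bm{a})$. Ties are
always broken by a fixed order on $\mathcal{I}$. If $\bm{a}_t$ is played at time
step $t$, we write
\begin{equation*}
  \Delta_t:=f_{\bm{\theta}^*}(\bm{a}^*)-f_{\bm{\theta}^*}(\bm{a}_t),
  \qquad
  \BR(T):=\sum_{t=1}^T\E{\Delta_t},
\end{equation*}
with the expectation taken over the prior, the noise and the random draws of the
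agent. Appendix~\ref{sec:notation} lists the notation.

\section{Thompson Sampling with Batched Feedback}

The horizon $T=BK$ is divided into $B$ batches of size $K$. Batch $b$ ends at
time $t_b:=bK$, and its rewards are revealed only then. Algorithm~\ref{alg:ts}
is the method analyzed in \cite{ach}.

\begin{algorithm}[ht]
\caption{Batched Thompson Sampling}\label{alg:ts}
\begin{algorithmic}[1]
\For{$b\leftarrow1,\dots,B$}
  \For{$t\leftarrow t_{b-1}+1,\dots,t_b$}
    \State Draw a fresh sample $\tilde{\bm{\theta}}_t$ from the posterior given
           all rewards observed before batch $b$.
    \State Play $\bm{a}_t\leftarrow
           \arg\max_{\bm{a}\in\mathcal{I}}f_{\tilde{\bm{\theta}}_t}(\bm{a})$.
  \EndFor
  \State Observe the base arm rewards of batch $b$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:variance} and \ref{asm:initial} below,
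Algorithm~\ref{alg:ts} satisfies
\begin{equation*}
  \BR(T)\leq\sqrt{2}\,\cardA K+4\cardA\sqrt{T-K}.
\end{equation*}
\end{theorem}

The two hypotheses are Assumptions~1 and 3 of \cite{ach}. Let $N_t(i)$ count the
plays of base arm $i$ up to and including time step $t$, whether or not their
rewards have been revealed.

\begin{assumption}\label{asm:variance}
The noise variances satisfy $\sigma_i^2\leq1$ for all $i\in\mathcal{A}$.
\end{assumption}

\begin{assumption}\label{asm:initial}
One reward of every base arm is observed before the first batch, so that
$N_0(i)=1$.
\end{assumption}

Let $H_t$ be the history available just before $\tilde{\bm{\theta}}_t$ is drawn.
It consists of $\bm{a}_1,\dots,\bm{a}_{t-1}$ and the rewards revealed so far, so
it determines $N_s(i)$ for all $s<t$. For a time step $t$ in batch $b$, we use
two properties:
\begin{itemize}
  \item[(P1)] Given $H_t$, the vectors $\bm{\theta}^*$ and
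  $\tilde{\bm{\theta}}_t$ are independent and identically distributed. Hence, so
  are $\bm{a}^*$ and $\bm{a}_t$.
  \item[(P2)] $\mathbf{Var}[\theta_i^*\mid H_t]\leq1/N_{t_{b-1}}(i)$ for all
  $i\in\mathcal{A}$.
\end{itemize}
Indeed, the super-arms already played in batch $b$ are functions of the history
at the start of the batch and of the agent's own randomness. Conditioning on
them does not change the posterior. The law of $\bm{\theta}^*$ given $H_t$ is
therefore the one from which $\tilde{\bm{\theta}}_t$ is freshly drawn. This
gives (P1), and Eq.~\ref{eq:variance} with the two assumptions gives (P2).

The first lemma says that a base arm is unlikely to be both optimal and rarely
played.

\begin{lemma}\label{lem:count}
For every $i\in\mathcal{A}$ and $0\leq n\leq T$,
\begin{equation*}
  c_n:=\E{\frac{\ind{i\in\bm{a}^*}}{N_n(i)}}\leq\frac{2}{n+2}.
\end{equation*}
\end{lemma}

\begin{proof}
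Fix a time step $t$, and write $N:=N_{t-1}(i)$ and
$p:=\Pr\{i\in\bm{a}^*\mid H_t\}$. Since $H_t$ determines $N$, we have
$c_{t-1}=\E{p/N}$. The count increases by one exactly when $i\in\bm{a}_t$, so
\begin{align*}
  c_{t-1}-c_t
  &=\E{\ind{i\in\bm{a}^*}\,\ind{i\in\bm{a}_t}
       \left(\frac1N-\frac1{N+1}\right)}\\
  \intertext{(By (P1), both events occur with conditional probability $p^2$)}
  &=\E{\frac{p^2}{N(N+1)}}\\
  \intertext{(By $N+1\leq2N$ and $\E{X^2}\geq\E{X}^2$)}
  &\geq\frac12\,\E{\left(\frac pN\right)^2}\geq\frac12\,c_{t-1}^2.
\end{align*}
In particular, the sequence is non-increasing. If $c_n=0$, the claim holds.
Otherwise, for $1\leq t\leq n$, division by $c_{t-1}c_t\leq c_{t-1}^2$ gives
$1/c_t-1/c_{t-1}\geq1/2$. As $c_0\leq1$, we obtain $1/c_n\geq1+n/2$.
\end{proof}

The second lemma charges the regret to the base arms of $\bm{a}^*$.

\begin{lemma}\label{lem:step}
For every time step $t$ in batch $b$,
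\begin{equation*}
  \E{\Delta_t}\leq\frac{2\cardA}{\sqrt{t_{b-1}+2}}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $n:=t_{b-1}$. By (P1), exchanging $\bm{\theta}^*$ and
$\tilde{\bm{\theta}}_t$ preserves their joint law, so
$\E{f_{\bm{\theta}^*}(\bm{a}_t)}
=\mathbb{E}[f_{\tilde{\bm{\theta}}_t}(\bm{a}^*)]$. Thus
\begin{align}
  \E{\Delta_t}
  &=\E{f_{\bm{\theta}^*}(\bm{a}^*)-f_{\tilde{\bm{\theta}}_t}(\bm{a}^*)}
   \leq\sum_{i\in\mathcal{A}}
     \E{\ind{i\in\bm{a}^*}\,\vert\theta_i^*-\tilde{\theta}_{i,t}\vert}
   \label{eq:charge}\\
  \intertext{(Cauchy--Schwarz, with weight $N_n(i)$)}
  &\leq\sum_{i\in\mathcal{A}}
     \sqrt{\E{\frac{\ind{i\in\bm{a}^*}}{N_n(i)}}\,
           \E{N_n(i)\,(\theta_i^*-\tilde{\theta}_{i,t})^2}}.\nonumber
\end{align}
The first expectation under the root is at most $2/(n+2)$ by
Lemma~\ref{lem:count}. The second is at most $2$, since $H_t$ determines
$N_n(i)$ and, by (P1) and (P2),
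\begin{equation*}
  \E{(\theta_i^*-\tilde{\theta}_{i,t})^2\;\middle|\;H_t}
  =2\,\mathbf{Var}[\theta_i^*\mid H_t]\leq\frac{2}{N_n(i)}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each batch has $K$ time steps, so Lemma~\ref{lem:step} gives
\begin{equation*}
  \BR(T)\leq\sum_{j=0}^{B-1}\frac{2\cardA K}{\sqrt{jK+2}}
  \leq\sqrt2\,\cardA K+2\cardA\sqrt K\sum_{j=1}^{B-1}\frac1{\sqrt j}
  \leq\sqrt2\,\cardA K+4\cardA\sqrt{T-K}.\qedhere
\end{equation*}
\end{proof}

Theorem~\ref{thm:main} implies Eq.~\ref{eq:old}, including its constants. For
$T\geq2$ we have $\sqrt{8\log T}>1$, and for $T=\cardA=1$ our bound is $\sqrt2$.

The two assumptions only fix the scale. If both are dropped, define $N_t(i)$ as
one plus the number of plays of $i$ in time steps $1,\dots,t$, and let
$\lambda:=\max_i\max\{\sigma_i,\varsigma_{i,0}\}$. The posterior variance
formula then gives (P2) with $\lambda^2$ in the numerator, so the same proof
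yields the bound of the theorem multiplied by $\lambda$.

\subsection{Rectified Gaussian Rewards and Multi-Agent Learning}

To keep edge weights non-negative, \cite{ach} also considers the reward function
\begin{equation*}
  f^R_{\bm{\theta}}(\bm{a}):=-\sum_{i\in\bm{a}}
  \mathbb{E}_{Z\sim\mathcal{N}(0,1)}\left[\max\{0,\,-\theta_i+\sigma_iZ\}\right].
\end{equation*}
The observations and the posterior remain Gaussian, while $f^R$ replaces $f$ in
the choice of super-arms and in the regret. The next statement contains
Proposition~9 of \cite{ach}.

\begin{proposition}\label{prop:lipschitz}
Theorem~\ref{thm:main} holds for every reward function such that
\begin{equation}\label{eq:lipschitz}
  \vert f_{\bm{\theta}}(\bm{a})-f_{\bm{\theta}'}(\bm{a})\vert
  \leq\sum_{i\in\bm{a}}\vert\theta_i-\theta_i'\vert
  \qquad\text{for all }\bm{a},\bm{\theta},\bm{\theta}'.
\end{equation}
In particular, it holds for $f^R$.
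\end{proposition}

\begin{proof}
The form of $f$ was used only for the inequality in Eq.~\ref{eq:charge}, which
follows from Eq.~\ref{eq:lipschitz}. The function $f^R$ satisfies
Eq.~\ref{eq:lipschitz} because $x\mapsto\max\{0,x\}$ is $1$-Lipschitz.
\end{proof}

We likewise recover Corollary~10 of \cite{ach} and, with $K=1$, its
Corollary~11.

\begin{corollary}\label{cor:fleet}
Suppose that $K$ vehicles use TS on the same shortest path problem for $T$ time
steps, drawing independent samples and pooling their observations after every
step. Under Assumptions~\ref{asm:variance} and \ref{asm:initial}, with either
$f$ or $f^R$, the total Bayesian regret of the fleet is at most
$\sqrt2\,\cardE K+4\cardE\sqrt{TK}$.
\end{corollary}

\begin{proof}
The fleet runs Algorithm~\ref{alg:ts} with $\mathcal{A}=\mathcal{E}$, batch size
$K$ and horizon $TK$.
\end{proof}

\subsection{Optimality of the Regret Bound}

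A standard product of two-armed problems shows that, as a function of $\cardA$,
$K$ and $T$, the bound can only be improved by a constant factor. This is not
needed for any of the results above.

\begin{proposition}\label{prop:lower}
For every even $\cardA$ and every $T=BK$, there is an instance satisfying
Assumptions~\ref{asm:variance} and \ref{asm:initial} on which every algorithm
with batch size $K$ has
\begin{equation*}
  \BR(T)\geq\frac{\cardA}{13}\max\{K,\sqrt T\}.
\end{equation*}
\end{proposition}

\begin{proof}
Split $\mathcal{A}$ into pairs, and let a super-arm be any choice of one base
arm from each pair. For an integer $m\geq1$, take $\sigma_i=1$ and
$\theta_i^*\sim\mathcal{N}(0,1/m)$. Generate the successive rewards of each base
arm in advance. Let $M_i$ be the posterior mean of $\theta_i^*$ given the first
$m$ rewards of every base arm. The corresponding posterior variance is $1/(2m)$,
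so the $M_i$ are independent $\mathcal{N}(0,1/(2m))$ variables.

Consider a time step $t$ before which at most $m$ rewards of each base arm can
have been revealed. Then $\bm{a}_t$ is a function of the first $m$ rewards of
the base arms and of independent randomness, so
\begin{equation*}
  \E{f_{\bm{\theta}^*}(\bm{a}_t)}=\E{f_{\bm{M}}(\bm{a}_t)}
  \leq\E{\max_{\bm{a}\in\mathcal{I}}f_{\bm{M}}(\bm{a})}.
\end{equation*}
The maximum of two independent $\mathcal{N}(0,v)$ variables has mean
$\sqrt{v/\pi}$. Applying this to each pair gives
\begin{equation*}
  \E{\Delta_t}\geq\frac{\cardA}{2}
  \left(\frac1{\sqrt{\pi m}}-\frac1{\sqrt{2\pi m}}\right)
  \geq\frac{\cardA}{13\sqrt m}.
\end{equation*}
For $m=1$ this holds in the $K$ time steps of the first batch, and for $m=T$ it
holds in all $T$ time steps. Since $\Delta_t\geq0$ always, one of these two
instances has the claimed regret.
\end{proof}

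\section{Conclusion}

We derived the regret bound of \cite{ach} for batched Thompson Sampling from
probability matching and the posterior variance alone. The expected reciprocal
play count of an optimal base arm obeys the same recursion for every batch size,
and batching only decides at which time this count is evaluated. The resulting
bound has no logarithmic factor, and it is optimal up to a constant in the worst
case over priors and families of super-arms.

\appendix
\section{Notation}\label{sec:notation}

\begin{center}
\begin{tabular}{||c|l||}
\hline
Notation & Description\\
\hline
$\mathcal{A}$, $\mathcal{I}$, $\mathcal{E}$ & Base arms, feasible super-arms, edges of the road network\\
$T$, $K$, $B$, $t_b$ & Horizon, batch size, number of batches, end of batch $b$\\
$\bm{\theta}^*$, $\tilde{\bm{\theta}}_t$ & True mean vector, posterior sample at time $t$\\
$\bm{a}^*$, $\bm{a}_t$ & Best super-arms for $\bm{\theta}^*$ and for $\tilde{\bm{\theta}}_t$\\
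$\mu_{i,0}$, $\varsigma_{i,0}^2$, $\sigma_i^2$ & Prior mean, prior variance and noise variance of base arm $i$\\
$f_{\bm{\theta}}$, $f^R_{\bm{\theta}}$ & Linear and rectified reward functions\\
$\Delta_t$ & Regret of time step $t$\\
$H_t$ & Super-arms played and rewards revealed before time $t$\\
$N_t(i)$ & Plays of $i$ through time $t$, including the initial play\\
\hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{ach}
N.~{\AA}kerblom, Y.~Chen, and M.~Haghir Chehreghani.
Online learning of energy consumption for navigation of electric vehicles.
\emph{Artificial Intelligence}, 317:103879, 2023. arXiv:2111.02314.

\bibitem{nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem{qin}
C.~Qin and D.~Russo.
Adaptive experimentation in the presence of exogenous nonstationary variation.
arXiv:2202.09036, 2022.

\bibitem{rvr14}
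D.~Russo and B.~Van Roy.
Learning to optimize via posterior sampling.
\emph{Mathematics of Operations Research}, 39(4):1221--1243, 2014.

\bibitem{rvr16}
D.~Russo and B.~Van Roy.
An information-theoretic analysis of Thompson sampling.
\emph{Journal of Machine Learning Research}, 17(68):1--30, 2016.

\bibitem{sandberg}
J.~Sandberg, N.~{\AA}kerblom, and M.~Haghir Chehreghani.
Bayesian analysis of combinatorial Gaussian process bandits.
arXiv:2312.12676, 2023.

\bibitem{sugiura}
S.~Sugiura, I.~Takeuchi, and S.~Takeno.
Randomized kriging believer for parallel Bayesian optimization with regret
bounds. arXiv:2603.01470, 2026.

\bibitem{takeno24}
S.~Takeno, Y.~Inatsu, M.~Karasuyama, and I.~Takeuchi.
Posterior sampling-based Bayesian optimization with tighter Bayesian regret
bounds. In \emph{International Conference on Machine Learning}, 2024.

\bibitem{takeno26}
S.~Takeno and S.~Iwazaki.
Improved regret analysis for parallel Gaussian process bandit optimization.
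arXiv:2608.16492, 2026.

\bibitem{thompson}
W.~R. Thompson.
On the likelihood that one unknown probability exceeds another in view of the
evidence of two samples. \emph{Biometrika}, 25(3/4):285--294, 1933.

\bibitem{wen}
Z.~Wen, B.~Kveton, and A.~Ashkan.
Efficient learning in large-scale combinatorial semi-bandits.
In \emph{International Conference on Machine Learning}, 2015. arXiv:1406.7443.

\bibitem{zhang}
K.~W. Zhang, T.~Baldwin-McDonald, K.~Ciosek, L.~Maystre, and D.~Russo.
Impatient bandits: Optimizing for the long-term without delay.
arXiv:2501.07761, 2025.

\end{thebibliography}

\end{document}
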